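# Unique factorization of Markov chains and identifiability of nonparametric factorial hidden Markov models with general state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a time series that is the sum of an unknown number of independent stationary Markov chains and of a noise with unknown distribution. The chains take values in compact subsets of $\mathbb R^d$, and their transition operators are compact, injective and self-adjoint or, more generally, normal. It is proved that such chains obey a unique factorization theorem. Each of them is a sum of independent indecomposable chains, and the distribution of the observations determines, up to translation, all these components, their multiplicities and the noise. No smoothness, no genericity and no condition relating different sources is required. A consistent estimator of the number of sources and of their distributions is also given.

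## 1 Introduction

This paper is concerned with observations of the form
$$Y_t=X_t^1+\dots+X_t^k+\varepsilon_t,\qquad t\ge1, \tag{1}$$
where the sources $X^1,\dots,X^k$ are independent stationary Markov chains in $\mathbb R^d$ and the noise $\varepsilon$ is independent of them. The number $k$, the state spaces, the transition kernels and the law of the noise are all unknown. The objective is to recover them from the law of $Y$, even when $d=1$ and $k$ is large.

With finite state spaces and Gaussian noise, (1) is the factorial hidden Markov model of Ghahramani and Jordan (1997). Such models are used to separate voices recorded by one microphone (Roweis, 2000) and appliances recorded by one electricity meter (Kolter and Jaakkola, 2012).

For $k=1$, identifiability with unknown noise was proved by Gassiat and Rousseau (2016) for finite state spaces and by Gassiat, Le Corff and Lehéricy (2020) for general state spaces. Gassiat, Le Corff and Lehéricy (2022) and Hälvä et al. (2021) extended the argument to other dependent signals. Applied to (1), these results identify the law of the total signal, but not its summands. To recover individual sources, Hälvä et al. assume an injective mixing map and at least as many sensors as sources, as in classical independent component analysis (Comon, 1994). Results for a single additive mixture rely on other restrictions: disjoint spectra (Davies and James, 2007), a known finite alphabet with distinct sums (Behr and Munk, 2017), or finitely many incoherent emission vectors (Sübakan et al., 2015). The underlying obstacle is that probability distributions have no unique factorization under convolution (Linnik and Ostrovskii, 1977).

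The main result is that this obstacle disappears for a large nonparametric class of Markov chains. Theorem 1 states that indecomposable sources are identifiable. Theorem 2 states that every source splits canonically into indecomposable ones, and that regrouping these pieces is the only ambiguity besides translations. The laws of the sources may be discrete, continuous or singular, and several sources may have the same law. By Proposition 1, a nonconstant chain of the class that lives on an interval and has a Lipschitz transition density is always indecomposable. For instance, any number of reflected scalar diffusions is identifiable from one noisy sum.

The noise is removed by the argument of Gassiat, Le Corff and Lehéricy (2020). The rest of the proof shows that sources are highest weight representations of a Lie algebra, and that indecomposable sources correspond to fundamental weights. Several ideas have antecedents. Lie algebras were attached to filtering problems by Brockett and Clark (1980). Locally finite Lie algebras and their bounded highest weight representations were studied by Neeb (1998, 2000), and Lemma 5 is a version of his local finiteness theorem. Rajan (2004) proved a unique factorization theorem for tensor products of finite dimensional representations. In finite dimension, Lemma 8(b) is related to the classification of representations without weight multiplicities (Howe, 1995).

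Section 2 states the identifiability results, Section 3 presents the estimator and Section 4 lists open questions. The proofs are in the appendices.

## 2 Identifiability Theorems

Let $X$ be a stationary Markov chain in $\mathbb R^d$ with marginal law $\mu$. Its transition operator $Kf(y)=\mathbb E[f(X_2)\mid X_1=y]$ acts on the complex space $L^2(\mu)$. Consider the following assumptions.

**H1** The support of $\mu$ is compact.

**H2** The operator $K$ is compact and injective, and its restriction to functions with mean zero has norm less than $1$.

**H3** The operator $K$ is normal: $KK^*=K^*K$.

Let $\mathcal K$ be the class of chains satisfying H1–H3, constant chains included. A process is said to be *the sum* of other processes if it has the law of the sum of independent copies of them. A nonconstant $X\in\mathcal K$ is *indecomposable* if it is not the sum of two nonconstant chains of $\mathcal K$.

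Throughout, the noise is stationary and $q$-dependent for some unknown $q\ge0$: for every $t$, $(\varepsilon_s)_{s\le t}$ is independent of $(\varepsilon_s)_{s>t+q}$. Nothing else is assumed about it.

**Theorem 1.** *Consider two models (1), with sources $X^1,\dots,X^k$ and $\widetilde X^1,\dots,\widetilde X^{\tilde k}$ and noises $\varepsilon$ and $\widetilde\varepsilon$. Assume that all sources are indecomposable chains of $\mathcal K$. If the observed processes have the same law, then $k=\tilde k$. Moreover, after a permutation of the sources, there are $c_1,\dots,c_k\in\mathbb R^d$ such that $\widetilde X^j$ has the law of $X^j+c_j$ for every $j$, and $\widetilde\varepsilon$ has the law of $\varepsilon-\sum_jc_j$.*

Let $\mathcal P$ be the set of laws of centered indecomposable chains. For $A\in\mathcal P$ and $X\in\mathcal K$, let $n_A(X)$ be the supremum of the integers $n\ge0$ such that $X$ is the sum of $n$ chains with law $A$ and of one chain of $\mathcal K$.

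**Theorem 2.** *(a) Let $X\in\mathcal K$. The numbers $n_A(X)$ are finite, and at most countably many are nonzero. Let $(\xi^i)$ be independent chains among which each $A\in\mathcal P$ occurs exactly $n_A(X)$ times. Then $\sum_i\|\xi_1^i\|_\infty<\infty$, and $X-\mathbb EX_1$ has the law of $\sum_i\xi^i$.*

*(b) If moreover $K$ is self-adjoint with positive eigenvalues, then for each $A$ the unordered list of the values $\xi^i_1$ of the chains with law $A$ is almost surely a function of $\sum_i\xi^i_1$.*

*(c) In model (1) with arbitrary sources in $\mathcal K$, the law of $Y$ determines $\sum_jn_A(X^j)$ for every $A\in\mathcal P$. Conversely, these numbers determine the law of $\sum_jX^j$ up to translation.*

Part (b) shows that decomposable chains are very special: their state encodes several other states, as a number encodes its digits. This yields simple criteria.

**Proposition 1.** *A nonconstant chain $X\in\mathcal K$ is indecomposable in each of the following cases.*

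*(a) For some $\gamma\in(0,1]$, the support of $\mu$ is connected with Hausdorff dimension less than $2\gamma$, and the eigenfunctions of $K$ are $\gamma$-Hölder on it.*

*(b) There are no eigenvalues $\kappa,\kappa',\kappa''\ne1$ of $K$, distinct or not, such that $|\kappa\kappa'|=|\kappa''|$.*

*Comments on the assumptions.*

i) Compactness and the norm bound in H2 hold when the transition density with respect to $\mu$ is bounded above and away from zero. Injectivity is the analogue of the usual full rank assumption on a transition matrix. H3 holds for all reversible chains.

ii) The class $\mathcal K$ contains the chain with kernel proportional to $e^{-\|y-y'\|^2}\sigma(dy')$, for any compactly supported probability $\sigma$. It also contains:
- nondegenerate diffusions with smooth coefficients, reflected in a compact interval and sampled at a fixed rate;
- random walks on a circle whose step has a density with no vanishing Fourier coefficient;
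- the chain $\cos(Z_t)$, with $Z$ a Gaussian random walk, simulated by Gassiat, Le Corff and Lehéricy (2020).

Proposition 1(a) applies to these three families with $\gamma=1$.

iii) Injectivity cannot simply be removed. Independent variables uniform on $\{0,\dots,5\}$ are sums of variables uniform on $\{0,1\}$ and $\{0,2,4\}$, and also of variables uniform on $\{0,1,2\}$ and $\{0,3\}$. These four laws are indecomposable. Nor can H1 be removed: a Gaussian autoregression with nonzero coefficient satisfies H2 and H3, and splits in a continuum of ways.

iv) The sum of the sources is in general not Markov, and different values of $(X^1_t,\dots,X^k_t)$ may give the same sum. Identifiability theorems that require distinct emission distributions therefore do not apply to the product chain.

*Outline of the proofs.*

i) After the noise is removed, the law of the signal determines a transition operator and a position operator on a Hilbert space (Appendix A.1).

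ii) The conjugates of the position operator under the dynamics generate a Lie algebra. Boundedness and compactness force its root vectors to generate a union of finite dimensional semisimple algebras (Appendix A.2).

iii) A source is determined by a highest weight, and weights add under independent sums. Each such weight is a unique sum of fundamental weights (Appendix A.3).

iv) The resulting factors are a priori only operators. The Markov property, together with unique factorization of polynomials, shows that they are Markov chains (Appendix A.4).

## 3 Consistent Estimation

In this section the noise variables are independent and identically distributed. The estimator adapts the least squares criterion of Gassiat, Le Corff and Lehéricy (2020). It needs neither an upper bound on $k$ nor a penalty.

Let $\mathcal C\subset\mathcal P$ be compact for the weak convergence of finite dimensional distributions. For $R=(A_1,\dots,A_l)\in\mathcal C^l$, $l\ge0$, let $\Psi_R^N$ be the characteristic function of $N$ consecutive values of the sum of chains with these laws. Let $\widehat\Psi_n^N$ be the empirical characteristic function of $N$ consecutive observations among $Y_1,\dots,Y_n$, set to $1$ if $N>n$. With $B=[-\frac12,\frac12]^d$, define
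$$M_n(R)=\sum_{N\ge2}2^{-N}\int_{B^N}\Big|\widehat\Psi_n^N(u)\prod_{i=1}^N\Psi_R^1(u_i)-\Psi_R^N(u)\prod_{i=1}^N\widehat\Psi_n^1(u_i)\Big|^2du .$$
Let $\widehat R_n$ minimize $M_n$, up to $1/n$, over all $R\in\bigcup_l\mathcal C^l$ such that $\int_B|\Psi_R^1|^2\ge\frac12\int_B|\widehat\Psi_n^1|^2$.

**Theorem 3.** *Assume that the laws of the $k$ sources belong to $\mathcal C$. Almost surely, $\widehat R_n$ has exactly $k$ entries for all large $n$ and, after reordering, they converge weakly to the laws of the sources.*

## 4 Discussion

Within the class $\mathcal K$, Theorems 1 and 2 describe exactly what a noisy sum reveals about its Markov summands. They concern the laws of the sources, not their trajectories. Three questions are left open. The first is whether H3 can be removed. The second is to classify the exceptions, such as Gaussian autoregressions, when H1 is dropped. The third is quantitative: the proof uses marginals of all lengths and gives no rate of convergence.

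## References

Behr, M. and Munk, A. (2017). Identifiability for blind source separation of multiple finite alphabet linear mixtures. *IEEE Trans. Inform. Theory* 63.

Borel, A. and Mostow, G. D. (1955). On semi-simple automorphisms of Lie algebras. *Ann. of Math.* 61.

Brockett, R. W. and Clark, J. M. C. (1980). The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*. Academic Press.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.

Davies, M. E. and James, C. J. (2007). Source separation using single channel ICA. *Signal Processing* 87.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

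Gassiat, É. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli* 22.

Ghahramani, Z. and Jordan, M. I. (1997). Factorial hidden Markov models. *Machine Learning* 29.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, É. and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS* 34.

Howe, R. (1995). Perspectives on invariant theory. In *The Schur Lectures*, Israel Math. Conf. Proc. 8.

Knapp, A. W. (2002). *Lie Groups Beyond an Introduction*. Birkhäuser.

Kolter, J. Z. and Jaakkola, T. (2012). Approximate inference in additive factorial HMMs with application to energy disaggregation. *AISTATS*.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. Amer. Math. Soc.

Neeb, K.-H. (1998). Holomorphic highest weight representations of infinite dimensional complex classical groups. *J. Reine Angew. Math.* 497.

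Neeb, K.-H. (2000). Integrable roots in split graded Lie algebras. *J. Algebra* 225.

Popov, V. L. (1974). Picard groups of homogeneous spaces of linear algebraic groups and one-dimensional homogeneous vector bundles. *Math. USSR Izv.* 8.

Rajan, C. S. (2004). Unique decomposition of tensor products of irreducible representations of simple algebraic groups. *Ann. of Math.* 160.

Roweis, S. T. (2000). One microphone source separation. *NIPS* 13.

Sübakan, Y. C., Traa, J., Smaragdis, P. and Stein, N. (2015). A dictionary learning approach for factorial Gaussian models. arXiv:1508.04486.

## A Proof of Theorem 1, Theorem 2 and Proposition 1

The proofs use the finite dimensional representation theory of semisimple Lie algebras (Knapp, 2002) and four classical facts.

- **F1.** A diagonalizable automorphism of a nonzero finite dimensional complex semisimple Lie algebra has a nonzero fixed vector (Borel and Mostow, 1955).
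- **F2.** The orders of the finite subgroups of $GL_r(\mathbb Z)$ are bounded in terms of $r$ (Minkowski).
- **F3.** A commutator of bounded operators is never a nonzero multiple of the identity (Wintner and Wielandt).
- **F4.** If $G$ is a simply connected complex semisimple group, its ring $\mathbb C[G]$ of regular functions is factorial and its units are constant (Popov, 1974).

### A.1 Removing the noise

A *system* is a quadruple $A=(H,K,x,\Omega)$ with the following properties.

- $H$ is a complex Hilbert space and $\Omega$ is a unit vector.
- $K$ is compact, injective and normal, $K\Omega=\Omega$, and $\|K|_{\Omega^\perp}\|<1$.
- $x=(x^1,\dots,x^d)$ are commuting bounded self-adjoint operators with $\langle\Omega,x^a\Omega\rangle=0$.
- No proper closed subspace containing $\Omega$ is invariant under the $x^a$ and the eigenprojections $P_\kappa$ of $K$.

Isomorphism means unitary equivalence. The *moments* of $A$ are
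$$\langle\Omega,x^{a_0}K^{n_1}x^{a_1}\cdots K^{n_r}x^{a_r}\Omega\rangle,\qquad n_i\ge0. \tag{2}$$
The sum $A\boxplus A'$ is the system generated from $\Omega\otimes\Omega'$ by $K\otimes K'$ and $x\otimes1+1\otimes x'$.

A centered $X\in\mathcal K$ defines a system with $H=L^2(\mu)$, $\Omega=1$ and $x^a$ the multiplication by the $a$-th coordinate. Its moments (2) are the joint moments of $X$. Likewise, the joint moments of a finite sum of independent centered chains are the moments of the $\boxplus$-sum of their systems. These moments determine the law, by boundedness.

**Lemma 1.** *If the moments (2) of two systems agree whenever all $n_i>q$, the systems are isomorphic.*

*Proof.* Suppose that $\sum_\kappa c_\kappa\kappa^n=0$ for all $n>q$, where $\sum|c_\kappa|<\infty$ and the $\kappa$ are distinct, nonzero, bounded and accumulate only at $0$. If some $c_\kappa\neq0$, choose such a $\kappa$ of largest modulus. Dividing by $\kappa^n$ and taking Cesàro means gives $c_\kappa=0$. Hence all coefficients vanish.

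Apply this to each $n_i$ in turn. The moments still agree when the powers of $K$ are replaced by projections $P_\kappa$. Since $\sum_{\kappa\ne0}P_\kappa=I$, all words in the $x^a$ and $P_\kappa$ have the same expectation at $\Omega$ in both systems. The vectors obtained by applying these words to $\Omega$ are total and have the same Gram matrix. ∎

Let $S$ and $\widetilde S$ be finite sums of independent centered chains of $\mathcal K$. For times $t=(t_0<\dots<t_r)$, put $\Phi_t(z)=\mathbb E\exp(\sum_iz_i^TS_{t_i})$ and $\phi(z)=\mathbb E\exp(z^TS_1)$. Define $\widetilde\Phi_t$ and $\widetilde\phi$ similarly.

**Lemma 2.** *Assume that, for all $t$ whose gaps exceed $q$ and all purely imaginary $z$ near $0$,*
$$\Phi_t(z)\prod_i\widetilde\phi(z_i)=\widetilde\Phi_t(z)\prod_i\phi(z_i). \tag{3}$$
*Then the systems of $S$ and $\widetilde S$ are isomorphic.*

*Proof.* By analytic continuation, (3) holds for all complex $z$. Take $r=1$ and fix $\zeta\in\mathbb C^d$. For each source, exponentials are total in $L^2(\mu)$ and $K^{t_1-t_0}$ has dense range. Thus $\Phi_t(\zeta,\cdot)$ is a product of nonzero entire functions, and so is $\widetilde\Phi_t(\zeta,\cdot)$. Choose $z_1$ at which neither these two functions nor $\phi,\widetilde\phi$ vanish. Then (3) shows that $\phi/\widetilde\phi$ is holomorphic and nonzero near $\zeta$.

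So $\phi/\widetilde\phi$ is entire without zeros. By Hadamard's theorem, it is the exponential of a linear function on each complex line through $0$. Centering gives $\phi=\widetilde\phi$. Hence $\Phi_t=\widetilde\Phi_t$ in (3), and Lemma 1 applies. ∎

### A.2 A Lie algebra with a root decomposition

Write $w(m)$ for the diameter of the spectrum of a self-adjoint operator $m$. If $\langle\Omega,m\Omega\rangle=0$, then $\|m\|\le w(m)$.

Fix $L>0$. Let $\mathcal S$ contain one representative of each isomorphism class of systems with $w(x^a)\le L$ for all $a$. On $\bigoplus_{A\in\mathcal S}H_A$, denote again by $x^a$ and $K$ the direct sums. Write $K=Ue^{-D}$, where $U$ is unitary and commutes with $D\ge0$. On each $H_A$, the kernel of $D$ is $\mathbb C\Omega_A$, and $D$ has finitely many eigenvalues, counted with multiplicity, below any bound.

Let $\mathfrak m$ be the smallest ultraweakly closed complex Lie algebra of bounded operators containing the *generators*
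$$vx^av^{-1},\qquad v=U^ne^{isD},\quad n\in\mathbb Z,\ s\in\mathbb R,\ 1\le a\le d .$$
Each $m\in\mathfrak m$ preserves every $H_A$; write $m_A$ for its restriction. The algebra $\mathfrak m$ is stable under adjoints and under conjugation by $U$, by $e^{isD}$ and by $e^{m}$, $m\in\mathfrak m$. The following *generation principle* will be used repeatedly: an ultraweakly closed Lie subalgebra of $\mathfrak m$ containing the generators equals $\mathfrak m$.

If a group of unitaries normalizes $\mathfrak m$ and is diagonal in an orthonormal basis, its strong closure $T$ is a compact abelian group normalizing $\mathfrak m$. For $m\in\mathfrak m$ and continuous $F$, the Haar average
$$m^F=\int_TF(\tau)\,\tau m\tau^{-1}d\tau \tag{4}$$
then belongs to $\mathfrak m$.

Choose a maximal abelian $*$-stable subspace $\mathfrak a$ of $\{m\in\mathfrak m:mK=Km\}$. Let $\mathfrak h$ be the set of $m\in\mathfrak m$ commuting with $D$ and $\mathfrak a$.

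**Lemma 3.** *The Lie algebra $\mathfrak h$ is abelian.*

*Proof.* It is closed, $*$-stable and normalized by $U$. By maximality, its elements commuting with $U$ are those of $\mathfrak a$. Restrict $\mathfrak h$ to an eigenspace of $D$ in some $H_A$. The result is a $*$-stable matrix Lie algebra, hence reductive. Any of its elements commuting with $U$ lifts to $\mathfrak a$, by averaging a lift over the closed group generated by $U$. Such an element is therefore central. By F1, the semisimple part is zero. ∎

Each $H_A$ has an orthonormal basis of joint eigenvectors of $D$ and $\mathfrak h$. Their eigenvalues define linear forms on the formal direct sum $\mathbb CD\oplus\mathfrak h$, called *weights*. The properties of $D$ imply:

(∗) If $\delta\ne0$ and $\delta(D)\le0$, then for any $\chi$ only finitely many of the $\chi+n\delta$, $n\ge0$, are weights of a given $H_A$.

Let $\mathfrak m_\alpha$ be the set of $m\in\mathfrak m$ that shift weights by $\alpha$. Then $\mathfrak m_0=\mathfrak h$, $\mathfrak m_\alpha^*=\mathfrak m_{-\alpha}$ and $[\mathfrak m_\alpha,\mathfrak m_\beta]\subset\mathfrak m_{\alpha+\beta}$. A *root* is an $\alpha\ne0$ with $\mathfrak m_\alpha\ne0$. Let $\Delta$ be the set of roots, and let $\mathfrak m^{\rm f}$ be the algebraic sum of all the $\mathfrak m_\alpha$, including $\mathfrak m_0$.

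From now on, $T$ in (4) is the closed group generated by the $e^{isD}$ and the $e^{ih}$, $h=h^*\in\mathfrak h$. Let $F$ run through an approximate identity of nonnegative trigonometric polynomials on $T$. Then
$$m^F\in\mathfrak m^{\rm f},\qquad m^F\to m\ \text{ultraweakly},\qquad w(m_A^F)\le w(m_A)\ \text{ if }m=m^*. \tag{5}$$

**Lemma 4.** *For each root $\alpha$, $\mathfrak m_\alpha$ is spanned by a nilpotent operator $e_\alpha$ such that $h_\alpha=[e_\alpha,e_\alpha^*]$ satisfies $\alpha(h_\alpha)=2$. The operator $h_\alpha$ has integer eigenvalues, and the reflection $s_\alpha\chi=\chi-\chi(h_\alpha)\alpha$ permutes the weights of each $H_A$. The only roots proportional to $\alpha$ are $\pm\alpha$.*

*Proof.* Let $0\neq e\in\mathfrak m_\alpha$, $h=[e,e^*]\in\mathfrak h$ and $b=\alpha(h)$. Exchanging $(e,\alpha)$ and $(e^*,-\alpha)$ does not change $b$, so assume $\alpha(D)\le0$. By (∗), every weight vector in an $H_A$ is killed by a power of $e$. Hence there is a weight vector $v\ne0$ in the range of $e$ with $ev=0$. Then $e^*v\ne0$, so $hv=cv$ with $c>0$. The commutation relations give
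$$\|e^{*n}v\|^2=n\big(c-\tfrac{n-1}2b\big)\,\|e^{*(n-1)}v\|^2 .$$
Since $e$ is bounded, $b>0$. Rescale $e$ so that $b=2$. Then $(e,h,e^*)$ is an $\mathfrak{sl}_2$-triple, and $e$ is nilpotent because $h$ is bounded. Each weight vector thus generates a finite dimensional $\mathfrak{sl}_2$-module, which gives the statements on $h_\alpha$ and $s_\alpha$.

The $\mathfrak{sl}_2$-module $\bigoplus_{n\in\mathbb Z}\mathfrak m_{n\alpha}$ is also locally finite, so $\mathfrak m_{n\alpha}=(\operatorname{ad}e)^n\mathfrak h$ for $n\ge1$. Hence $\mathfrak m_\alpha=\mathbb Ce$ and $\mathfrak m_{2\alpha}=0$. Finally, if $r\alpha$ is a root, then $2r$ and $2/r$ are integers. Twice a root is not a root, so $r=\pm1$. ∎

The $h_\alpha$ are called *coroots*. The letter $Q$ denotes a group generated by finitely many roots. Let $\mathfrak g_Q$ be the span of the $e_\beta$ and $h_\beta$, $\beta\in\Delta\cap Q$.

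**Lemma 5.** *The Lie algebra $\mathfrak g_Q$ is finite dimensional and semisimple. Its coroots span a Cartan subalgebra, restriction to this subalgebra is injective on the span of $Q$, and the root system is $\Delta\cap Q$.*

*Proof.* Let $W$ be the group generated by the reflections of a finite set of roots, and let $C$ be the real span of their coroots. The dual action of $W$ on $C$ preserves spectra. Distinct elements of $C$ with integer spectrum are at distance at least $1$ in norm. Each coroot in $C$ therefore has a finite orbit, so $W$ acts on $C$ through a finite group.

Suppose that $\sigma\in W$ acts trivially on $C$, and let $\chi$ be a weight of $H_A$. Then $\delta=\sigma\chi-\chi$ vanishes on $C$, so it is fixed by $W$. Thus $\sigma^n\chi=\chi+n\delta$ for all $n\in\mathbb Z$, and (∗) forces $\delta=0$. Hence $W$ acts on the span of the weights through a finite group.

The reflections $s_\beta$, $\beta\in\Delta\cap Q$, preserve the free abelian group $Q$, and $s_\beta|_Q$ determines $\pm\beta$. Any finitely many of them generate a finite subgroup of $GL(Q)$. By F2, $\Delta\cap Q$ is finite.

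Now let $W$ be generated by all these reflections. Averaging over $W$ kills each $\beta\in\Delta\cap Q$ and each $h_\beta$. An element of the span of $Q$ vanishing on all the $h_\beta$ is $W$-invariant, hence zero. So is a combination of the $h_\beta$ on which all the $\beta$ vanish. Every nonzero ideal of $\mathfrak g_Q$ therefore contains some $e_\beta$, hence a copy of $\mathfrak{sl}_2$. The assertions follow. ∎

### A.3 Highest weights

Well-order a real basis of the self-adjoint part of $\mathfrak a$. Call a root $\alpha$ *positive* if $\alpha(D)<0$, or if $\alpha(D)=0$ and its first nonzero value on this basis is positive. No root vanishes on both $D$ and $\mathfrak a$, since $e_\alpha\notin\mathfrak h$. This defines a positive system in each $\Delta\cap Q$. Conjugation by $U$ permutes the roots, and preserves both $\alpha(D)$ and positivity.

A *dominant weight* is a linear form $\nu$ on the span of the coroots such that $\nu(h_\alpha)\in\{0,1,2,\dots\}$ for all positive $\alpha$. It is *invariant* if it is fixed by $U$. Write $\nu\le\lambda$ if $\nu$ and $\lambda-\nu$ are dominant.

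For $A\in\mathcal S$ and $\alpha$ positive, $e_\alpha\Omega_A$ is orthogonal to $\Omega_A$ and lies in $\ker D$, so it is zero. The weight of $\Omega_A$ thus restricts to an invariant dominant weight $\lambda_A$, with
$$\lambda_A(h_\alpha)=\|e_\alpha^*\Omega_A\|^2\qquad(\alpha\text{ positive}). \tag{6}$$

For a dominant $\nu$, let $V_Q(\nu)$ be the irreducible $\mathfrak g_Q$-module with highest weight $\nu$ and highest vector $\Omega$. Give it the inner product for which $\|\Omega\|=1$ and $*$ is the adjoint. These spaces increase with $Q$. Let $V(\nu)$ be the completion of their union. A vector of $V_Q(\nu)$ with weight $\nu+\beta$, $\beta\in Q$, is said to have *degree* $\beta$.

Let $h\in\mathbb CD\oplus\mathfrak h$ act in degree $\beta$ as multiplication by $\beta(h)$. Together with the action of the $e_\alpha$, this defines an operator $D$ on $V(\nu)$ and a linear map $\pi_\nu$ on $\mathfrak m^{\rm f}$. The map $\pi_\nu$ preserves adjoints, preserves brackets up to scalars, and satisfies $\langle\Omega,\pi_\nu(m)\Omega\rangle=0$. Conjugation by $U$ induces unitaries $U:V(\nu)\to V(U\nu)$, which fix $\Omega$, commute with $D$, and intertwine $\pi_\nu(m)$ with $\pi_{U\nu}(UmU^{-1})$.

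If $\nu=\sum_i\nu_i$ is a finite or countable sum of dominant weights, only finitely many $\nu_i$ are nonzero on a given $\mathfrak g_Q$. Sending $\Omega$ to $\bigotimes_i\Omega$ gives an isometric embedding
$$V(\nu)\subset\bigotimes_iV(\nu_i), \tag{7}$$
where the tensor product is taken along the vectors $\Omega$. Under (7), the operators $D$ and $\pi_\nu(m)$ are the sums of the corresponding operators on the factors, and $U$ is their tensor product.

**Lemma 6.** *Let $A\in\mathcal S$.*

*(a) If $A\cong A'\boxplus A''$ with $A',A''\in\mathcal S$, then $\lambda_A=\lambda_{A'}+\lambda_{A''}$.*

*(b) If $\nu\le\lambda_A$, then $\pi_\nu$ extends to an ultraweakly continuous map from $\mathfrak m$ to the bounded operators on $V(\nu)$. The operators $x^a_\nu=\pi_\nu(x^a)$ commute. In (7), $\sum_i\|x_{\nu_i}^a\|\le L$ and $x_\nu=\sum_ix_{\nu_i}$.*

*(c) If $\nu\le\lambda_A$ is invariant, then $A(\nu)=(V(\nu),Ue^{-D},x_\nu,\Omega)$ is isomorphic to a system of $\mathcal S$ with weight $\nu$. Moreover $A(\lambda_A)\cong A$, and $A(\nu)\boxplus A(\nu')\cong A(\nu+\nu')$ for invariant dominant $\nu,\nu'$ with $\nu+\nu'\le\lambda_A$.*

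In particular, $\lambda_A$ determines $A$.

*Proof.* (a) Consider the $m$ for which $m_A$ is the restriction of $m_{A'}\otimes1+1\otimes m_{A''}$. They form a closed Lie subalgebra containing the generators, so they include the coroots.

(b) The $\mathfrak g_Q$-module generated by $\Omega_A$ is $V_Q(\lambda_A)$. The closure of the union of these modules is invariant under $e^{isD}$, $U^{\pm1}$ and $\mathfrak m^{\rm f}$, hence under $x$ by (5). Therefore
$$H_A=V(\lambda_A),\qquad m_A=\pi_{\lambda_A}(m)+\langle\Omega_A,m\Omega_A\rangle\quad(m\in\mathfrak m^{\rm f}). \tag{8}$$

Let $m=m^*\in\mathfrak m^{\rm f}$, and let $Q$ contain the roots occurring in $m$. By Lemma 5, there is a self-adjoint $m_Q\in\mathfrak g_Q$ which acts as $\pi_\nu(m)$ on $V_Q(\nu)$, up to a scalar, for every $\nu$. It is conjugate to an element $h$ of the closed positive Weyl chamber. The diameter of its spectrum on $V_Q(\nu)$ is $\nu(h-\sigma_0h)$, where $\sigma_0$ is the longest element of the Weyl group. This quantity is nonnegative and additive in $\nu$. Letting $Q$ increase and using (8) gives
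$$\sum_iw(\pi_{\nu_i}(m))\le w(m_A)\qquad\text{whenever }\sum_i\nu_i\le\lambda_A. \tag{9}$$

A matrix entry of $\pi_\nu(m)$ between vectors of different degrees is zero or a multiple of the coefficient of one $e_\alpha$ in $m$. Between vectors of the same degree $\beta$, it is a multiple of $\beta(m_0)$, where $m_0$ is the component of $m$ in $\mathfrak h$. In both cases it is a fixed finite linear combination of matrix entries of $m$.

By (5) and (9), $\pi_\nu(m^F)$ therefore converges weakly for every $m\in\mathfrak m$. The limit defines a bounded linear extension, which still satisfies (9) by lower semicontinuity. It is ultraweakly continuous because it is bounded and its entries on a total set are ultraweakly continuous.

Passing to the limit in one variable at a time shows that $\pi_\nu$ still preserves brackets up to scalars. Hence $[x_\nu^a,x_\nu^b]$ is a scalar, which is zero by F3. The bound on $\sum_i\|x^a_{\nu_i}\|$ follows from (9). The identity $x_\nu=\sum_ix_{\nu_i}$ follows by passing to the limit in matrix entries between vectors with finitely many factors different from $\Omega$. Each such entry involves only finitely many $i$.

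(c) Embed $V(\lambda_A)$ in $V(\nu)\otimes V(\lambda_A-\nu)$ and pair the second factor with $\Omega$. For any product $y$ of negative root vectors, this sends $y\Omega$ to $y\Omega$. The map is thus onto in each degree. Consequently, no eigenvalue of $D$ has larger multiplicity on $V(\nu)$ than on $H_A$. So $Ue^{-D}$ has the properties required of $K$.

A closed subspace invariant under $x_\nu$ and the eigenprojections of $Ue^{-D}$ is invariant under $\pi_\nu(\mathfrak m)$, by the generation principle. If it contains $\Omega$, it is $V(\nu)$. Hence $A(\nu)$ is a system, and by (9) it may be identified with some $A'\in\mathcal S$.

By the generation principle again, $\pi_\nu(m)-m_{A'}$ is a scalar for all $m$. This scalar vanishes for $m=e_\alpha^*$, since both operators have zero expectation at $\Omega$. So (6) gives $\lambda_{A'}=\nu$. The last two assertions follow from (8) and (7). ∎

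**Lemma 7.** *Let $A\in\mathcal S$ and $\lambda=\lambda_A$. Let $\Pi$ be the set of positive roots $\alpha$ with $\lambda(h_\alpha)>0$ that are not sums of two positive roots.*

*(a) The set $\Pi$ is countable, and $U$ permutes it with finite orbits.*

*(b) There are dominant weights $\omega_\alpha$, $\alpha\in\Pi$, with $U\omega_\alpha=\omega_{U\alpha}$ and $\omega_\alpha(h_\beta)=\mathbf 1_{\alpha=\beta}$ for $\beta\in\Pi$, such that every $\nu\le\lambda$ equals $\sum_{\alpha\in\Pi}\nu(h_\alpha)\omega_\alpha$.*

*(c) Every finite set of roots lies in a group $Q$, called adapted, with the following property. If $\alpha\in\Pi\cap Q$, then $\alpha$ is a simple root of $\mathfrak g_Q$ and $\omega_\alpha$ restricts to the corresponding fundamental weight. The other $\omega_\alpha$ vanish on the coroots of $\mathfrak g_Q$.*

*Proof.* Let $\Delta_0=\{\beta\in\Delta:\lambda(h_\beta)=0\}$, and let $\Delta_1$ be the set of positive roots outside $\Delta_0$. By (6), the vectors $e_\beta^*\Omega_A$, $\beta\in\Delta_1$, are nonzero orthogonal eigenvectors of $D$ with eigenvalues $-\beta(D)$. So only finitely many $\beta\in\Delta_1$ have $-\beta(D)$ below a given bound. This proves (a).

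It also shows that each element of $\Delta_1$ has finitely many predecessors in $\Delta_1$ for the order defining positivity. An element of $\Delta_1\setminus\Pi$ is the sum of two strictly smaller positive roots. By induction, every root lies in the group generated by $\Pi\cup\Delta_0$. Call $Q$ adapted if it is generated by a finite subset of $\Pi\cup\Delta_0$.

Let $Q$ be adapted and let $\Sigma$ be the set of simple roots of $\mathfrak g_Q$. Then $\Pi\cap Q\subset\Sigma$. Since $\lambda$ is dominant, each root of $\Delta_0\cap Q$ is a combination of elements of $\Sigma\cap\Delta_0$, and the same holds for their coroots. The subset $(\Pi\cap Q)\cup(\Sigma\cap\Delta_0)$ of $\Sigma$ therefore spans $Q$, so it equals $\Sigma$.

Define $\omega_\alpha$ on the coroots of $\mathfrak g_Q$ as in (c). It vanishes at $h_\beta$ for all $\beta\in\Delta_0\cap Q$. Evaluating on simple coroots shows that these definitions are compatible as $Q$ increases, and compatible with $U$. Any $\nu\le\lambda$ also vanishes at $h_\beta$ for $\beta\in\Delta_0$, which gives its expansion. ∎

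### A.4 The factors of a Markov chain are Markov chains

Let $X\in\mathcal K$ be centered, with system in $\mathcal S$ and weight $\lambda$. Use the notation of Lemma 7, and set
$$n_\alpha=\lambda(h_\alpha),\qquad I=\{(\alpha,j):\alpha\in\Pi,\ 1\le j\le n_\alpha\}.$$
Let $K_\alpha=Ue^{-D}:V(\omega_\alpha)\to V(\omega_{U\alpha})$.

**Lemma 8.** *(a) For every $\nu\le\lambda$, there is a compactly supported probability $\mu_\nu$ on $\mathbb R^d$ and an identification $V(\nu)=L^2(\mu_\nu)$ under which $\Omega=1$ and $x_\nu$ is multiplication by the coordinates.*

*(b) Let $\eta_{\alpha,j}$, $(\alpha,j)\in I$, be independent with laws $\mu_{\omega_\alpha}$. For each $\alpha$, every symmetric square integrable function of $(\eta_{\alpha,j})_{j\le n_\alpha}$ is almost surely a function of $\sum_{i\in I}\eta_i$.*

*(c) Each $K_\alpha$ maps nonnegative functions to nonnegative functions.*

*(d) For every invariant $\nu\le\lambda$, $A(\nu)$ is the system of a chain of $\mathcal K$, which is constant only if $\nu=0$.*

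*Proof.* Let $G_Q$ be the simply connected complex group with Lie algebra $\mathfrak g_Q$.

(a) Let $Z\subset V(\nu)$ be the closure of the set of polynomials in $x_\nu$ applied to $\Omega$. Since $X$ is Markov, $V(\lambda)=L^2(\mu)$, in which polynomials are dense. Under (7), therefore, $V(\lambda)\subset Z\otimes V(\lambda-\nu)$. For $g\in G_Q$, the vector $g\Omega\otimes g\Omega$ lies in $V(\lambda)$, so $g\Omega\in Z$. These vectors span $V_Q(\nu)$. Hence $Z=V(\nu)$, and the spectral theorem gives (a).

(b) By (a) and Lemma 6(b), the embedding (7) identifies $V(\lambda)$ with the square integrable functions of $\eta=\sum_{i\in I}\eta_i$.

Fix an adapted $Q$ and Borel versions of a basis of each $V_Q(\omega_\alpha)$. For $\alpha\in\Pi\cap Q$, define random regular functions on $G_Q$ by
$$\ell_{\alpha,j}(g)=(g\Omega)(\eta_{\alpha,j}),\qquad\text{where } g\Omega\in V_Q(\omega_\alpha).$$
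They satisfy $\ell_{\alpha,j}(1)=1$ and $\ell_{\alpha,j}(gb)=\omega_\alpha(b)\ell_{\alpha,j}(g)$ for $b$ in the positive Borel subgroup.

Each $\ell_{\alpha,j}$ is irreducible in $\mathbb C[G_Q]$. Indeed, by F4 it has finitely many irreducible factors up to constants. The Borel subgroup permutes them and is connected, so each factor is an eigenfunction for its action by right translation. The weight of such an eigenfunction is dominant, and it is nonzero unless the function is constant. These weights add up to the fundamental weight $\omega_\alpha$, so there is only one factor.

For every $g$, the finite product $\prod_{\alpha,j}\ell_{\alpha,j}(g)$ is the vector $g\Omega$ of $V(\lambda)$, hence a function of $\eta$. The random polynomial $\prod_{\alpha,j}\ell_{\alpha,j}$ lies in a fixed finite dimensional space, so it is itself a function of $\eta$. By F4 and the normalization at $1$, it determines its factors. Their weights sort them according to $\alpha$. The unordered list $(\ell_{\alpha,j})_{j\le n_\alpha}$ is thus a function of $\eta$. This function is measurable, since an injective Borel map between standard Borel spaces has a Borel inverse.

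For $f\in V_Q(\omega_\alpha)$, the value $f(\eta_{\alpha,j})$ is a linear function of $\ell_{\alpha,j}$ that does not depend on $j$. So all symmetric tensors in $V_Q(\omega_\alpha)^{\otimes n_\alpha}$ are functions of $\eta$. Let $Q$ increase and take limits in $L^2$ to obtain (b).

(c) The operator $K$ of the chain $X$ is the restriction of $\bigotimes_{(\alpha,j)\in I}K_\alpha$, which sends the factor $(\alpha,j)$ to the factor $(U\alpha,j)$. Let $f\in L^2(\mu_{\omega_\alpha})$ and $f'\in L^2(\mu_{\omega_{U\alpha}})$ be nonnegative, with $f'\ne0$, and put $n=n_\alpha=n_{U\alpha}$. By (b),
$$\varphi=\sum_{j=1}^nf(\eta_{\alpha,j})\qquad\text{and}\qquad\varphi'=\prod_{j=1}^nf'(\eta_{U\alpha,j})$$
are nonnegative elements of $L^2(\mu)$. Since $K$ is a Markov operator,
$$0\le\mathbb E[\varphi'\,K\varphi]=n\Big(\int f'\,d\mu_{\omega_{U\alpha}}\Big)^{n-1}\int f'\,K_\alpha f\,d\mu_{\omega_{U\alpha}} .$$
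This holds for all such $f'$, so $K_\alpha f\ge0$.

(d) We have $K_\alpha1=1$ and $K_\alpha^*1=1$, so by (c) each $K_\alpha$ is given by a Markov kernel. The set $J=\{(\alpha,j)\in I:j\le\nu(h_\alpha)\}$ is stable under $U$. By (a) and (7), $L^2(\mu_\nu)$ is the space of functions of $\sum_{i\in J}\eta_i$, and on it $Ue^{-D}$ is the restriction of $\bigotimes_JK_\alpha$. This operator preserves nonnegativity, constants and integrals. It is therefore the transition operator of a stationary Markov chain with marginal $\mu_\nu$. The chain belongs to $\mathcal K$ by Lemma 6(c). It is constant only if $V(\nu)=\mathbb C\Omega$, that is, $\nu=0$. ∎

### A.5 Proof of Theorem 2

Center all sources and move their means to the noise. Choose $L$ larger than the sum of the diameters of the supports of all the given chains. In each coordinate, diameters of supports add under independent sums. Hence $\mathcal S$ contains the systems of these chains, of their centered summands in $\mathcal K$, and of all the partial sums used below.

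Call a nonzero invariant dominant weight *prime* if it is not the sum of two such weights. Let $\lambda$ be the weight of a system of $\mathcal S$. By Lemma 7, the primes $p\le\lambda$ are the sums of the $\omega_\alpha$ over one $U$-orbit of $\Pi$. Every invariant $\nu\le\lambda$ is a unique countable sum of these primes. The multiplicity of $p$ in $\nu$ is $\max\{n:np\le\nu\}$; it is finite and additive in $\nu$.

By Lemma 6(a), any decomposition of a centered $X\in\mathcal K$ into finitely many chains of $\mathcal K$ decomposes $\lambda_X$. By Lemmas 6(c) and 8(d), any decomposition of $\lambda_X$ into finitely many invariant dominant weights decomposes $X$ into chains of $\mathcal K$ with these weights. It follows that $X$ is indecomposable if and only if $\lambda_X$ is prime. It also follows that
$$n_A(X)=\max\{n:n\lambda_A\le\lambda_X\} \tag{10}$$
for each $A\in\mathcal P$ whose system is in $\mathcal S$, while $n_A(X)=0$ for the other $A$.

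(a) Write $\lambda_X=\sum_ip_i$ with $p_i$ prime, and let $\xi^i$ be independent chains with systems $A(p_i)$. They are indecomposable, and by (10) each law $A$ occurs $n_A(X)$ times. Lemma 6(b) gives $\sum_i\|\xi_1^i\|_\infty<\infty$. For each $n$, $X$ is the sum of $\xi^1,\dots,\xi^n$ and of a chain with weight $\sum_{i>n}p_i$. The $a$-th coordinate of this last chain is bounded by $\sum_{i>n}\|x_{p_i}^a\|$, which tends to $0$. So $X$ has the law of $\sum_i\xi^i$.

(b) Here $U$ is the identity on $L^2(\mu)$. For $\alpha\in\Pi$, it maps $e_\alpha^*\Omega\ne0$ to a multiple of $e_{U\alpha}^*\Omega$, so $U\alpha=\alpha$. The primes are then the $\omega_\alpha$ themselves, and the claim is Lemma 8(b).

(c) Consider two models with the same law of observations and with centered signals $S$ and $\widetilde S$. Choose $q$ such that both noises are $q$-dependent. At times whose gaps exceed $q$, the noise variables are independent. Near $0$, divide the joint characteristic function of the observations at these times by the product of their marginal characteristic functions. The noise cancels, and (3) follows.

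By Lemma 2, $S$ and $\widetilde S$ have isomorphic systems. Lemma 6(a) gives $\sum_j\lambda_{X^j}=\sum_j\lambda_{\widetilde X^j}$. Comparing the multiplicities of each prime and using (10) yields $\sum_jn_A(X^j)=\sum_jn_A(\widetilde X^j)$. The converse follows from (a). ∎

### A.6 Proof of Theorem 1

If $X$ is indecomposable, then by (10) $n_A(X)$ equals $1$ when $A$ is the law of $X-\mathbb EX_1$, and $0$ otherwise. The statement on the sources thus follows from Theorem 2(c).

After centering, the two signals have the same law. Their finite dimensional characteristic functions are entire and not identically zero, so they are nonzero on a dense set of real points. The characteristic functions of the two translated noises agree on this set, hence everywhere. ∎

### A.7 Proof of Proposition 1

Suppose that $X$ is decomposable, and use the notation of Appendix A.4. Then $I$ has at least two elements. Select either one $\alpha\in\Pi$ with $n_\alpha\ge2$, or two distinct elements of $\Pi$.

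For each selected $\alpha$, the operator $K_\alpha^*K_\alpha=e^{-2D}$ preserves real functions, by Lemma 8(c). So $e^{-D}$ has a real nonconstant eigenfunction $\psi_\alpha\in L^2(\mu_{\omega_\alpha})$, with eigenvalue $r_\alpha\in(0,1)$. For $l\le n_\alpha$, let $\theta_{\alpha,l}$ be the $l$-th elementary symmetric polynomial in $(\psi_\alpha(\eta_{\alpha,j}))_{j\le n_\alpha}$. By Lemma 8(b), $\theta_{\alpha,l}\in L^2(\mu)$. It is an eigenfunction of $|K|$ with eigenvalue $r_\alpha^l$.

(b) If one root is selected, $r_\alpha$ and $r_\alpha^2$ are eigenvalues of $|K|$. If two roots $\alpha,\beta$ are selected, $\theta_{\alpha,1}\theta_{\beta,1}$ is an eigenfunction with eigenvalue $r_\alpha r_\beta$. Both cases contradict the assumption.

(a) Gather the $\theta_{\alpha,l}$ in a map $\Theta$ from the support of $\mu$ to $\mathbb R^N$, where $N\ge2$. Each coordinate is a finite sum of eigenfunctions of $K$, so $\Theta$ has a $\gamma$-Hölder version. Its image is the support of the law of $\Theta(X_1)$. This set is compact and connected, with Hausdorff dimension less than $2$.

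Let $C_\alpha$ be the support of the law of $\psi_\alpha(\eta_{\alpha,1})$. It is bounded, because the $\psi_\alpha(\eta_{\alpha,j})$ are the zeros of a monic polynomial with bounded coefficients. By independence, the image of $\Theta$ is the image of $\prod_\alpha C_\alpha^{n_\alpha}$ under the elementary symmetric polynomials. The largest zero of the polynomial attached to $\alpha$ is a continuous function on this connected set, with range $C_\alpha$. So each $C_\alpha$ is an interval, and it is not reduced to a point. The image of $\Theta$ then has nonempty interior in $\mathbb R^N$, which contradicts the bound on its dimension. ∎

## B Proof of Theorem 3

By H2 the sources are mixing, so $Y$ is ergodic. Almost surely, every $\widehat\Psi_n^N$ converges pointwise to the characteristic function $\Psi_Y^N$ of $(Y_1,\dots,Y_N)$. We work on this event. Define $M$ like $M_n$, with $\Psi_Y^N$ in place of $\widehat\Psi_n^N$. Characteristic functions are bounded by $1$, so dominated convergence gives $\sup_R|M_n(R)-M(R)|\to0$.

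The true list $R^\star$ satisfies $M(R^\star)=0$. It satisfies the constraint for large $n$, since $|\Psi_Y^1|\le|\Psi_{R^\star}^1|$ and $\int_B|\Psi_Y^1|^2>0$. Hence $M(\widehat R_n)\to0$.

For $R\in\mathcal C^l$ with $l\ge1$, Hölder's inequality gives
$$\int_B|\Psi_R^1|^2\le\sup_{A\in\mathcal C}\int_B|\Psi_A^1|^{2l}.$$
Each $A\in\mathcal C$ is nonconstant, so $|\Psi_A^1|<1$ almost everywhere. By Dini's theorem, the right side tends to $0$ as $l\to\infty$. The constraint therefore keeps $\widehat R_n$, for large $n$, in a compact disjoint union $\bigsqcup_{l\le l_0}\mathcal C^l$, on which $M$ is continuous.

Any limit point $R$ of $(\widehat R_n)$ satisfies $M(R)=0$. Cancelling the characteristic function of the noise near $0$ gives (3), with $q=0$, for the signals defined by $R$ and $R^\star$. By Lemma 2 their systems are isomorphic. The argument of Appendices A.5 and A.6 then shows that $R$ is a permutation of $R^\star$. ∎
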